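# SMOOTHING BIAS IN UNIVARIATE SCORE ESTIMATION: MOMENT INEQUALITIES FOR EVERY BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed bandwidth, a kernel estimator of the density score measures the score of a smoothed density. Stoker (1991) showed that this smoothed score has a smaller mean absolute value than the true score, for small bandwidths and a narrow class of symmetric unimodal densities. He left open whether a comparison of second moments holds for arbitrary densities.

We prove the mean absolute value inequality for any symmetric kernel that is positive near zero, provided the univariate density and its smoothed version are unimodal. We then drop all shape restrictions on the density. With the normal kernel, at every bandwidth, smoothing strictly lowers each finite absolute moment of order $p\ge2$ of a univariate score. For $p\ge 3$ the same holds for every symmetric log-concave kernel. All moments are taken under the true density. Stoker's second moment question thus has a positive answer for the normal kernel in one dimension. We show that its matrix form has a negative answer in every higher dimension.

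KEYWORDS: Kernel; Score; Attenuation; Fisher Information; Log-concavity

## 1. Introduction

Suppose that a density $f$ is estimated with kernel $\mathcal K$ and bandwidth $h$. If $h$ is held fixed as the sample grows, the estimator measures a convolution $\phi_h$ of $f$ with the kernel. The estimated score then measures $\lambda_h=-\phi_h'/\phi_h$ in place of $\ell=-f'/f$. Stoker (1991, 1993) argued that the resulting errors have a systematic direction, with derivatives and scores pulled toward zero.[1]

His formal results are much narrower than this thesis. His Theorem 2.1 gives $\int|\phi_h'|<\int|f'|$ for small $h$. His Theorem 4.1 gives the more delicate comparison
$$E|\lambda_h(x)|<E|\ell(x)|,\tag{1.1}$$
where $E$ denotes expectation under $f$. It requires a symmetric unimodal density, a convexity condition on $\ell$, an inequality involving $f'''$, a compactly supported kernel and a small bandwidth. His Section 4.5 leaves open whether
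$$E(\ell\ell^T)-E(\lambda_h\lambda_h^T)\ \text{ is positive semidefinite}\tag{1.2}$$
for arbitrary $f$.

The difficulty lies in the weighting. The score of a sum is a conditional expectation of the score of a summand, as in the work of Stam (1959) and Blachman (1965). Jensen's inequality therefore gives
$$\int|\lambda_h|^p\phi_h\le E|\ell|^p,\qquad p\ge1.\tag{1.3}$$
The smoothed Fisher information studied by Gupta, Lee and Price (2023) and Kotekal (2025) is the left side with $p=2$. But estimated scores are evaluated at data drawn from $f$, and $f/\phi_h$ can be arbitrarily large. Wibisono, Wu and Yang (2024) control this ratio for the normal kernel when the score is $L$-Lipschitz. In one dimension the change of weight then costs a factor $\exp(Lh^2/2)$, which suffices for rates of convergence but does not sign the bias. We know of no earlier result that settles (1.2).

This paper proves that $E|\lambda_h|^p<E|\ell|^p$ in the following univariate cases, whenever $f$ is absolutely continuous and the right side is finite.

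| Density | Symmetric kernel | Bandwidth | Order |
|---|---|---|---|
| arbitrary | normal | any | $p\ge2$ |
| arbitrary | log-concave | any | $p\ge3$ |
| unimodal | log-concave | any | $p=1$ |
| unimodal | positive near 0 | any with $\phi_h$ unimodal | $p=1$ |

The last line contains Stoker's Theorem 4.1. The first proves (1.2) for the normal kernel in one dimension, and we show that this is the only dimension in which it holds for all $f$. The log-concave kernels include the uniform, triangular, Epanechnikov and biweight kernels.

Section 2 sets out the framework and treats derivatives, and Section 3 explains why moments of the score matter. Section 4 presents the results on scores, and Section 5 concludes. Proofs are in the Appendix.

## 2. Attenuation of Density Derivatives

### 2.1 Framework

Except in Theorem 4.3, $x$ is a scalar. We maintain two assumptions.

**Assumption 2.1:** The density $f$ is absolutely continuous on $\mathbb R$, and $V\equiv\int|f'|<\infty$.

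**Assumption 2.2:** The kernel $\mathcal K$ is a symmetric density, positive in a neighborhood of $0$.

Thus $f$ is bounded and vanishes at $\pm\infty$, and $f'=0$ almost everywhere on $\{f=0\}$. Let $u$ have density $\mathcal K$, and let $\mathcal K_h$ be the density of $hu$. Then
$$\phi_h=\mathcal K_h*f,\qquad \phi_h'=\mathcal K_h*f',\tag{2.1}$$
and $\phi_h>0$ wherever $f>0$. A function is *unimodal* if it is nondecreasing and then nonincreasing. We write $a_+=\max(a,0)$.

### 2.2 An Elementary Result

For derivatives there is no weighting problem, and standard arguments remove the restriction on the bandwidth.

**Theorem 2.1:** Under Assumptions 2.1–2, for every $h>0$:

1. If $f$ has a strict local maximum, then $\int|\phi_h'|<V$.
2. If $\mathcal K$ is unimodal, then $\int|\phi_h'|\le V\cdot P\{|u|\le 1/(hV)\}$.

The proof uses the linear dependence of $\phi_h'$ on $f$. The score $\lambda_h$ is nonlinear in $f$, and calls for other methods.

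## 3. Why Moments of the Score Matter

In adaptive estimation of location (Stone 1975, Bickel 1982), the efficiency bound $1/E(\ell^2)$ is naturally estimated by the reciprocal of an average of squared estimated scores. At a fixed bandwidth, the population version of that statistic is $1/E(\lambda_h^2)$. The inequality $E(\lambda_h^2)<E(\ell^2)$ says that it overstates the bound. This conclusion cannot be drawn from (1.3).

Stoker also proposed approximating $\lambda_h$ by a multiple $a\ell$. The approximation is exact when $f$ and $\mathcal K$ are normal, with $a=\sigma^2/(\sigma^2+h^2)$ if $f$ has variance $\sigma^2$. For general $f$ the least squares multiple is $a=E(\lambda_h\ell)/E(\ell^2)$. By the Cauchy–Schwarz inequality, $E(\lambda_h^2)<E(\ell^2)$ implies $|a|<1$.

## 4. Attenuation of Density Scores

### 4.1 Unimodal Densities

Of the shape conditions previously used for (1.1), only unimodality needs to be kept.

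**Theorem 4.1:** Under Assumptions 2.1–2, if $f$ and $\phi_h$ are unimodal, then
$$E|\lambda_h|<E|\ell|.\tag{4.1}$$

For unimodal $f$, the density $\phi_h$ is unimodal at every bandwidth if $\mathcal K$ is log-concave (Ibragimov 1956). The same holds if $f$ is symmetric and $\mathcal K$ is unimodal (Wintner 1938). Under the hypotheses of Stoker's theorem, $\phi_h$ is unimodal by the lemma in his Section 2.3.

The proof compares the level intervals of $f$ in pairs. It adapts the counting argument used for score sequences of tournaments.[2]

### 4.2 Arbitrary Densities

Our main result places no condition on the shape of $f$.

**Theorem 4.2:** Under Assumptions 2.1–2, suppose that either

i) $\mathcal K$ is normal and $p\ge2$, or

ii) $\mathcal K$ is log-concave and $p\ge3$.

If $E|\ell|^p<\infty$, then for every $h>0$,
$$E|\lambda_h|^p<E|\ell|^p.\tag{4.2}$$

No constant smaller than one can be placed on the right of (4.2). Indeed, for normal $f$ we have $\lambda_h\to\ell$ as $h\to0$, and Fatou's lemma applies.

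### 4.3 Structure of the Argument

We compare the two scores one threshold at a time. Write $K=\mathcal K_h$ and $\phi=\phi_h$. Call a triple of nonnegative numbers $(\theta,G,B)$ *admissible at level* $s>0$ if
$$\int\big[\theta f-G\phi+B(\phi'-s\phi)\big]_+\le\int(f'-sf)_+\tag{4.3}$$
for every $f$ satisfying Assumption 2.1. The admissible triples form a convex set. By (2.1) this set contains $(0,0,1)$, which is the triple behind (1.3).

A positive $\theta$ brings in the weight $f$. We shall choose triples so that, after integration over $s$, the terms in $\phi$ can be discarded. Admissibility is checked through the function
$$J(x)=BK(x)+G\int_0^\infty e^{-sz}K(x-z)\,dz-\theta e^{-sx}1[x>0],\tag{4.4}$$
which does not involve $f$.

**Lemma 4.1:** The triple $(\theta,G,B)$ is admissible at level $s$ if $J\ge0$ and
$$D(t)\equiv\int\big[J(x)-e^{st}J(x+t)\big]_+dx\le1\quad\text{for all }t>0.$$

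**Lemma 4.2:** Let $K$ be a symmetric log-concave density, and put $\kappa=K(0)$ and $m=\int_0^\infty e^{-sz}K(z)\,dz$. The following triples are admissible at level $s$.

1. $(\theta,\theta,1)$, if $\theta>0$ and $\theta(1-m)\le\kappa$. In this case (4.3) is strict whenever its right side is positive.
2. $(\theta,G,2\theta)$, if $\kappa=1/2$, $e^s\ge1+2s$, $G\ge\theta>0$ and
$$\int_0^\infty\big[2\theta-G(e^{sy}-1)/s\big]_+dy\le1.\tag{4.5}$$
3. $(s,s,B)$ with $B=\max\{1,s(1-m)/\kappa\}$, if $K$ is standard normal.

### 4.4 Further Remarks on Dimension and Kernel Shape

The matrix inequality (1.2) already fails for mixtures of two normal distributions.

**Theorem 4.3:** Let $x$ have dimension $k\ge2$, let $\mathcal K$ be the spherical normal density, and fix $h>0$. There is a mixture $f$ of two nondegenerate normal densities for which the first components of the scores satisfy $E(\lambda_{h,1}^2)>E(\ell_1^2)$.

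Some restriction on the kernel is also necessary. Take $h=1$ and $f=N(0,\epsilon^2)$, and let $\mathcal K$ be the equal mixture of $N(\pm1,\epsilon^2)$. Then $\lambda_h(x)=[x-\tanh(x/2\epsilon^2)]/2\epsilon^2$. As $\epsilon\to0$, $E|\lambda_h|^p$ is of order $\epsilon^{-2p}$, whereas $E|\ell|^p$ is of order $\epsilon^{-p}$.

For the Laplace kernel, on the other hand, (4.2) holds for all $p\ge1$ by a direct calculation. With $K=e^{-|x|}/2$ we have $\phi-f=\phi''$, and $v=\phi'/\phi$ is bounded. Integration by parts gives
$$\int(\phi-f)|v|^p=\int\phi\,(v'+v^2)|v|^p=\frac p{p+1}\int\phi|v|^{p+2}>0,$$
and (1.3) completes the argument.

## 5. Conclusion

With a normal kernel, the mean square of a univariate score is attenuated at every bandwidth, for every density with finite Fisher information. Higher moments, of order at least three, are attenuated by every symmetric log-concave kernel. With several variables, a component of the score can instead be inflated, so the direction of the bias cannot be presumed.

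Our results leave two univariate ranges undecided for arbitrary densities. These are $1\le p<2$ for the normal kernel, and $1\le p<3$ for general log-concave kernels. In particular, (1.1) remains open for multimodal densities and the normal kernel.

## Appendix: Proofs of Theorems

**Proof of Theorem 2.1:**

1. We have $|\phi_h'|\le\mathcal K_h*|f'|$. In every neighborhood of a strict local maximum, $f'$ takes each sign on a set of positive measure. By Assumption 2.2 the inequality is therefore strict near that point. Now integrate.

2. Write $f=\int_0^\infty\sum_I1_I\,dr$, where $I$ runs over the components of $\{f>r\}$. By the coarea formula the measure $\int dr\sum_I$ has total mass $V/2$. Since $\int f=1$, the mean length of $I$ is $2/V$. The function $\mathcal K_h*1_I$ is symmetric and unimodal, with total variation $2P\{|hu|\le|I|/2\}$. This is concave in $|I|$, so Jensen's inequality gives the bound. QED Theorem 2.1.

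**Proof of Theorem 4.1:** Write $\phi=\phi_h$, $U=hu$ and $\bar f=\max f$, and let $x^*$ be a mode of $\phi$. Since $E|\ell|=2\bar f$, it suffices by reflection to prove
$$\int_{-\infty}^{x^*}f\phi'/\phi<\bar f.\tag{A.1}$$

For $0<r<\bar f$, write $\{f>r\}=(a_r,b_r)$ and $\psi_r(x)=P\{a_r<x+U<b_r\}$. Then $\phi=\int_0^{\bar f}\psi_r\,dr$, and $\psi_r$ is nonincreasing in $r$. The levels with $a_r<x^*$ form an interval with endpoints $0$ and $r_1\le\bar f$. If there are no such levels, (A.1) is trivial. For $r<r_1$ put
$$x_r=\min(b_r,x^*),\qquad \alpha_r=\phi(a_r),\qquad \beta_r=\phi(x_r).$$
Then $0<\alpha_r\le\beta_r$, and $\alpha_r$ is nondecreasing in $r$. By Tonelli's theorem the left side of (A.1) equals $\int_0^{r_1}\ln(\beta_r/\alpha_r)\,dr$.

For $t<r<r_1$, the symmetry of $U$ gives
$$\begin{aligned}\psi_t(a_r)+\psi_r(a_t)&=P\{a_t-a_r<U<b_t-a_r\}+P\{a_t-b_r<U<a_t-a_r\}\\&=P\{a_t-b_r<U<b_t-a_r\}\ \ge\ \psi_t(x_r),\end{aligned}$$
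because $a_r\le x_r\le b_r$. Hence, for $0<c\le r_1$,
$$\begin{aligned}\int_0^c\alpha_r\,dr&\ge\int_0^c\!\!\int_0^r[\psi_t(a_r)+\psi_r(a_t)]\,dt\,dr\\&\ge\int_0^c\!\!\int_0^r\psi_t(x_r)\,dt\,dr\ \ge\ \int_0^c\frac r{\bar f}\,\beta_r\,dr.\end{aligned}\tag{A.2}$$
The last step uses the monotonicity of $\psi_t$ in $t$.

The first step of (A.2) discards $\int_0^c\int_c^{\bar f}\psi_t(a_r)\,dt\,dr$. If $c<r_1$ is a continuity point of $r\mapsto a_r$, Assumption 2.2 gives $\psi_t(a_r)>0$ for $r<c<t$ close to $c$. So (A.2) is strict for such $c$, and $z_r\equiv r\beta_r/(\bar f\alpha_r)$ is not almost everywhere equal to one.

The weight $1/\alpha_r$ is nonincreasing, so it is almost everywhere a positive mixture of indicators of intervals $(0,c)$. Thus (A.2) implies $\int_0^{r_1}z_r\,dr\le r_1$, and
$$\int_0^{r_1}\ln z_r\,dr<\int_0^{r_1}(z_r-1)\,dr\le0.$$
It follows that
$$\int_0^{r_1}\ln(\beta_r/\alpha_r)\,dr<\int_0^{r_1}\ln(\bar f/r)\,dr\le\bar f.$$
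QED Theorem 4.1.

**Proof of Lemma 4.1:** Let $\mu=f'-sf$ and $\Psi=\theta f-G\phi+B(\phi'-s\phi)$. We have $K*\mu=\phi'-s\phi$ and $\int_0^\infty e^{-sz}\mu(y+z)\,dz=-f(y)$. Therefore
$$\Psi(y)=\int J(z-y)\mu(z)\,dz.$$
Put $A=\{\Psi>0\}$ and $\xi(z)=\int_AJ(z-y)\,dy$. Then
$$\int\Psi_+=\int\xi\mu,\qquad 0\le\xi\le\int J<\infty,\tag{A.3}$$
and $\xi(z)-e^{st}\xi(z+t)\le D(t)\le1$.

Define $\xi_0(z)=\inf_{t\ge0}e^{st}\xi(z+t)$. Then $0\le\xi-\xi_0\le1$, and $\zeta(z)=e^{sz}\xi_0(z)$ is nondecreasing. Since $\xi_0f$ vanishes at $\pm\infty$, integration by parts gives
$$\int\xi_0\mu=\int\zeta\,d(e^{-sz}f)=-\int e^{-sz}f\,d\zeta\le0.$$
Hence $\int\xi\mu\le\int(\xi-\xi_0)\mu\le\int\mu_+$. QED Lemma 4.1.

**Proof of Lemma 4.2:** Set
$$g(x)=e^{sx}J(x)=Be^{sx}K(x)+G\int_{-\infty}^xe^{sz}K(z)\,dz-\theta1[x>0],$$
so that $D(t)=\int e^{-sx}[g(x)-g(x+t)]_+dx$.

The function $g$ is nonnegative and nondecreasing on $(-\infty,0)$. At almost every positive interior point of the support of $K$,
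$$g'=e^{sx}K\,[B(s+K'/K)+G],$$
and $K'/K$ is nonincreasing. At the end of the support $g$ can only jump down, and it is constant afterwards. So on $(0,\infty)$ the function $g$ never rises after falling, and
$$g(x')\ge\min\{g(x),g(\infty)\},\qquad 0<x<x'.\tag{A.4}$$
With $m_+=\int_0^\infty e^{sz}K(z)\,dz\in(0,\infty]$, we have
$$g(0+)=B\kappa+Gm-\theta,\qquad g(\infty)=G(m+m_+)-\theta.$$
In all three parts, $g(0+)\ge0$ and $G\ge\theta>0$. Jensen's inequality gives $m+m_+>1$, so $g(\infty)>0$. By (A.4), $J\ge0$.

It remains to bound $D(t)$. The range $x<-t$ contributes nothing. Applying (A.4) to the range $x>0$, we get $D(t)\le D_1(t)+D_2$, where
$$\begin{aligned}D_1(t)&=\int_0^t\big[J(-y)-e^{sy}g(t-y)\big]_+dy,\\ D_2&=\int_0^\infty\Big[BK(x)-G\int_0^\infty e^{sz}K(x+z)\,dz\Big]_+dx.\end{aligned}$$

*Part 1.* Here $D(t)\le\int J=1$, and $0\le\xi\le1$ in (A.3). Suppose $\int\mu_+>0$. Since $\int\mu=-s$, the function $\mu$ takes both signs on sets of positive measure. Equality in (4.3) would thus require $\xi=1$ at some point and $\xi=0$ at another. But $J(x)>0$ for all large $x$. Up to null sets, $A$ would then contain one left half-line and be disjoint from another, which is impossible.

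*Part 2.* Let $q(y)=2\theta-G(e^{sy}-1)/s$. Almost everywhere $K(x)=\frac12P\{Z>|x|\}$, where $Z$ is a nonnegative random variable with mean one. Jensen's inequality gives $m_+\ge(e^s-1)/2s\ge1$. Hence $g(\infty)\ge g(0+)=Gm$, and $g\ge Gm$ on $(0,\infty)$.

The bracket in $D_1(t)$ is consequently at most
$$2\theta K(y)-G\int_0^ye^{s(y-z)}K(z)\,dz\le K(y)q(y).$$
Since $K\le1/2$, we obtain $D_1(t)\le\frac12\int_0^\infty q_+$.

The bracket in $D_2$ is the mean over $Z$ of $\frac12q(Z-x)1[Z>x]$. Thus $D_2\le\frac12\int_0^\infty q_+$ as well, and (4.5) gives $D(t)\le1$.

*Part 3.* If $B=1$, Part 1 applies. So assume $B\kappa=s(1-m)>\kappa$. Let $M=e^{s^2/2}$, and let
$$R(a)=\int_0^\infty e^{-az-z^2/2}dz$$
be Mills' ratio. Then $m=\kappa R(s)$ and $g(\infty)=s(M-1)$.

The quantity $s(1-m)$ increases with $s$. At $s=0.59$ we have $m>0.33$, so that $s(1-m)<0.396<\kappa$. Therefore $s>0.59$ and $M>1.19$. We show that $D_2<0.3$ and $D_1(t)<0.7$.

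*Bound on $D_2$.* Since $1/\kappa=2R(0)$,
$$D_2=\int_0^\infty s\,[2R(0)-R(s)-R(x-s)]_+K(x)\,dx.$$
The function $R$ is convex, with $R'(a)=aR(a)-1$, $R(0)<1.26$ and $R(1)>0.65$. Its tangents at $0$ and $1$ give
$$R(x-s)\ge R(0)-x+s,\qquad R(s)\ge1-0.35s.$$
The bracket is thus at most $x+0.26-0.65s$. Using $s(a-0.65s)\le a^2/2.6$, we find
$$D_2\le\frac1{2.6}\int_0^\infty(x+0.26)^2K(x)\,dx=\frac{0.5+0.52\kappa+0.0338}{2.6}<0.3.$$

*Bound on $D_1$.* For $y,z\ge0$ we have $K(y+z)\le e^{-y^2/2}K(z)$. Hence
$$J(-y)\le(B\kappa+sm)e^{-y^2/2}=se^{-y^2/2}.$$
Next put $H(z)=e^{sz-z^2/2}$. For $z>0$,
$$g(z)=s\Big[(1-m)(H(z)-1)+\kappa\int_0^zH\Big]\ge s\,[H(z)-1],$$
because $H'\le sH$ and $sm\le\kappa$. Since $H(s)=M$, (A.4) gives $g(z)\ge s(M-1)$ for $z\ge s$. Writing $\eta(z)=H(\min(z,s))-1$, we conclude that
$$D_1(t)\le s\int_0^t\big[e^{-y^2/2}-e^{sy}\eta(t-y)\big]_+dy.\tag{A.5}$$

Suppose first that $M\le1.4$. Then $s<1$, so $H$ is concave on $[0,s]$. Therefore $\eta(t-y)\ge(M-1)\tau$, where $\tau=\min\{(t-y)/s,1\}$. Put $a=Me^{-sy}$ and $c=(M-1)e^{sy}$. We have $e^{-y^2/2}\le a$, and
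$$(a-\tau c)_+\le(a-c)_++(1-\tau)\min(a,c)\le(a-c)_++(1-\tau)\sqrt{M(M-1)}.$$
Also $s\int_0^t(1-\tau)\,dy\le s^2/2=\ln M$. Integration yields
$$D_1(t)\le\big(\sqrt M-\sqrt{M-1}\big)^2+\sqrt{M(M-1)}\,\ln M.$$
The first term decreases in $M$ and is below $0.43$ at $M=1.19$. The second increases in $M$ and is below $0.26$ at $M=1.4$. So $D_1(t)<0.7$.

Suppose now that $M>1.4$. Then $\eta(z)\ge\chi(sz)$, where $\chi(w)=\min\{e^{w/2}-1,\,2/5\}$. With $T=st$, (A.5) gives
$$D_1(t)\le F(T)\equiv\int_0^T\big[1-e^{T-w}\chi(w)\big]_+dw.$$
Let $T_0=2\ln1.4<0.68$. The function $e^{-w}\chi(w)$ attains its maximum $10/49$ at $T_0$. There are three ranges.

- For $T\le T_0$, we have $F(T)\le T<0.7$.
- For $T_0\le T\le\ln4.9$, the bracket is nonnegative, and $F(T)=T-\frac27e^T+\frac25\le\ln3.5-0.6<0.7$.
- For $T\ge\ln4.9$, the contribution of $w<T_0$ is nonincreasing in $T$. The contribution of $w>T_0$ is $\int_0^{T-T_0}(1-\frac25e^y)_+dy$, which is constant because $T-T_0\ge\ln2.5$. So $F(T)\le F(\ln4.9)$.

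Thus $D_1(t)<0.7$ in every case. QED Lemma 4.2.

**Proof of Theorem 4.2:** A change of units multiplies both sides of (4.2) by the same factor. We may therefore take $K=\mathcal K_h$ to be standard normal in case (i), and to satisfy $K(0)=1/2$ in case (ii).

Put $\theta(s)=s/(p-1)$. We shall find $G(s)$ and $B(s)$ such that $(\theta,G,B)$ is admissible at each level $s$, falls under Part 1 of Lemma 4.2 for small $s$, and satisfies
$$\int_0^vs^{p-2}\,[B(s)(v-s)-G(s)]\,ds\ge0\quad\text{for all }v>0.\tag{A.6}$$

Grant this for the moment, and let $\Psi_s$ denote the bracket in (4.3). At any point where $f>0$ and $v=\phi'/\phi>0$, (A.6) gives
$$\int_0^\infty s^{p-2}(\Psi_s)_+\,ds\ge\int_0^vs^{p-2}\Psi_s\,ds\ge\frac{f\,v^p}{p(p-1)}.$$
Integrate over $x$, and apply Tonelli's theorem and (4.3). This yields
$$\frac{E(\phi'/\phi)_+^p}{p(p-1)}\le\int_0^\infty s^{p-2}\int(f'-sf)_+\,dx\,ds=\frac{E(f'/f)_+^p}{p(p-1)}<\infty.$$
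The inequality is strict, since $\int(f'-sf)_+>0$ for all small $s$, and Part 1 applies there. Adding the same inequality for $f(-x)$ proves (4.2).

*Choice of triples in case (i).* Average the triple of Part 3, with weight $1/(p-1)$, and the triple $(0,0,1)$, with weight $(p-2)/(p-1)$. The result is admissible and has $G=\theta$ and $B\ge1$, with $B=1$ for small $s$. The integral in (A.6) vanishes when $B\equiv1$, so (A.6) holds.

*Choice of triples in case (ii).* Let $s_0>0$ solve
$$2s-\frac s{1+s}=p-1.$$
The left side is increasing and is below $2$ at $s=1.28$. Hence $s_0>1.28$ and $(p-1)/2<s_0<p/2$. Define
$$B(s)=\begin{cases}1,&s\le s_0,\\2\theta(s),&s>s_0,\end{cases}\qquad G(s)=s^{2-p}\int_0^st^{p-2}B(t)\,dt.$$
The integrand of (A.6) is the derivative of $s^{p-2}G(s)(v-s)$, so (A.6) holds with equality. It remains to check admissibility.

On $(0,\infty)$, the functions $K$ and $e^{-x}/2$ have the same initial value and the same integral. By log-concavity their difference is first nonnegative and then nonpositive. Integrating it against $e^{-sx}$ gives $m\ge1/[2(1+s)]$. For $s\le s_0$ we thus have $G=\theta$ and
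$$\theta(1-m)\le\frac1{2(p-1)}\Big(2s-\frac s{1+s}\Big)\le\frac12,$$
so Part 1 applies.

For $s>s_0$ we use Part 2. We have $e^s\ge1+2s$ because $s>1.28$, and $G\ge\theta$ because $B\ge1$ everywhere. Since $s_0<p/2$,
$$\int_0^{s_0}t^{p-2}dt\ge\int_0^{s_0}2\theta(t)\,t^{p-2}dt.$$
Consequently $G(s)\ge s^{2-p}\int_0^s2\theta(t)t^{p-2}dt=2\theta(s)s/p$. The integral in (4.5) is therefore at most
$$\frac2{p-1}\int_0^\infty\Big[1-\frac{e^w-1}p\Big]_+dw=\frac2{p-1}\Big[\frac{p+1}p\ln(1+p)-1\Big].$$
This is at most one exactly when $\ln(1+p)\le p/2$, which holds for $p\ge3$. QED Theorem 4.2.

**Proof of Theorem 4.3:** By scaling, take $h=1$. It suffices to treat $k=2$, since independent normal coordinates can be appended. Let $n(\cdot\,;v)$ denote the $N(0,v)$ density. For $0<t<1$, set
$$f(x,z)=\sum_{j=1}^2\rho_j\,n(x;\sigma^2/\tau_j)\,n(z-z_j;\sigma^{-2}),$$
where $(\rho_1,\rho_2)=(\frac13,\frac23)$, $(\tau_1,\tau_2)=(1-t,1)$ and $\exp[-(z_1-z_2)^2/2]=\frac12$.

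The score of a mixture is the posterior mean of the component scores. Jensen's inequality therefore gives
$$\sigma^2E(\ell_1^2)\le\sum_j\rho_j\tau_j=1-t/3.$$

The density $\phi_h$ is the same mixture with one added to each variance. Hence $|\sigma\lambda_{h,1}(\sigma x,z)|\le|x|$. As $\sigma\to\infty$, $\sigma\lambda_{h,1}(\sigma x,z)$ converges locally uniformly to $x[1-t\,w_t(x,z)]$, where
$$w_t(x,z)=\frac{\rho_1\,n(x;1/\tau_1)\,n(z-z_1;1)}{\sum_j\rho_j\,n(x;1/\tau_j)\,n(z-z_j;1)}.$$
By dominated convergence,
$$\sigma^2E(\lambda_{h,1}^2)\to Q(t)\equiv\sum_j\rho_j\int x^2[1-t\,w_t(x,z_j)]^2\,n(x;1/\tau_j)\,dx.$$
Now $w_0(x,z_1)=1/2$ and $w_0(x,z_2)=1/5$. As $t\to0$, therefore,
$$Q(t)=1+\frac t3-2t\Big(\frac16+\frac2{15}\Big)+o(t)=1-\frac{4t}{15}+o(t).$$
This exceeds $1-t/3$ for small $t>0$. Fix such a $t$, and take $\sigma$ large. QED Theorem 4.3.

## Notes

[1] Section and theorem numbers attributed to Stoker refer to the 1991 working paper.

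[2] In a tournament, any group of players wins in total at least as many games as its members play among themselves (Landau 1953). See Aldous and Kolesnik (2018) for random tournaments and the associated convexity inequalities. Inequality (A.2) is a weighted continuous version of this observation, with level intervals as the players.
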